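# When Is a Learned Model Sufficiently Accurate for Planning?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A dynamics model is trained to predict and then used to plan, and the two measures of quality often disagree. Constrained model learning lets a designer demand accuracy where it matters, but leaves open which demands lead to good plans. This paper answers that question, up to constants, for smooth deterministic systems and regular tasks with a random start and goal. For every continuous model error $e$, the worst expected regret over tasks and admissible planners is bounded above and below by multiples of one convex functional,
$$\mathcal K(e)=\int\Big(|e(z)|^2+\sup_{z'}\big\{|e(z')-e(z)|-|z'-z|^2\big\}\Big)\,dz .$$
The system may be nonlinear and underactuated, and the tasks may be nonconvex with tied optimal plans. No concentrability or margin condition is assumed. We then determine which constraints on the size of the prediction error guarantee a given regret, and find the exact exponent that converts average prediction error into regret at every level of smoothness. Finally, we give a loss, computable from transition data, that bounds the regret linearly.

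## I. Introduction

Many robots choose their motions by optimizing a trajectory through a dynamics model fitted to data. The model is scored on its predictions, the robot is scored on the motion it executes, and the two scores are known to disagree [3]. Take a quadrotor that must land through poorly modeled airflow. A small steady bias in the predicted lift may do almost no harm. An error of the same average size that is concentrated in a few places can do much more, because the optimizer finds those places and routes the vehicle through them.

Zhang, Paternain and Ribeiro [1], building on [2], proposed to address this with constraints. In their *Sufficiently Accurate* formulation, a designer bounds the average prediction error on chosen regions of the state-input space. They bound the error made by solving the empirical dual of that problem. Later work extends such guarantees to feasibility and to pointwise constraints [4]–[6]. These results concern the learning problem. The benefit for planning is shown in [1] by experiment, and the choice of constraints is left open.

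Existing bounds give partial answers. Simulation lemmas bound the regret by the largest model error [7], [8]. Bounds in terms of average error use a concentrability coefficient [9]. That coefficient is generally infinite here, since a deterministic planner can visit a single state-input pair with positive probability. Average error alone does not control planning performance [10]. Value-aware losses [11], [12] depend on a prescribed family of value functions. Regret is quadratic in the model error for linear-quadratic control [13], and related nonlinear analyses assume stability conditions or a nondegenerate optimum [14]–[16]. Nondegeneracy fails in ordinary planning problems, for example when there are two equally good ways around an obstacle. To our knowledge, no earlier result characterizes the regret of an arbitrary nonlinear model.

This paper proves four results.

1. The regret of each model is comparable to $\mathcal K(e)$. For models of bounded curvature, $\mathcal K$ is equivalent to the squared $H^1$ norm (Theorem 1).
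2. The regret guaranteed by any family of constraints on the size of the error, including those of [1], is given up to constants by an explicit formula (Theorem 2).
3. An average prediction error $\epsilon$ allows regret of exact order $\epsilon^{\gamma}$, where $\gamma$ depends on the smoothness of the error. We have $\gamma\ge1$ exactly when the smoothness is at least two (Theorem 3).
4. Prediction error weighted by the model's own curvature bounds the regret linearly (Theorem 4).

The main difficulty is that the planner's trajectories depend on the error and can concentrate where it is largest. The proof places all nearly optimal plans in coordinates where the suboptimality has a convex lower bound. It then follows a descent path from the planner's choice to the optimum, and charges the model only at nearly critical points.

Several ingredients are classical. We use semiconcavity of value functions [18], an approximate analogue of Mather's shortening principle [19, Ch. 8], and a quantitative Sard argument in the spirit of [20]. We also use Whitney-type smoothing and maximal inequalities [21]. Related ideas appear in the $L^1$ stability of Hamilton–Jacobi equations [22], in bounds on near-singular sets of convex functions [23], and in the averaging over endpoints in the segment inequality [24].

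Section II sets up the planning problem. Section III states the main theorem, which is proved in Section IV. Section V treats the choice of constraints, and Section VI concludes. The remaining proofs are in the appendices.

## II. Planning with a Learned Model

Consider the system
$$x_{t+1}=f(x_t,u_t),\qquad x_t\in\mathbb R^n,\quad u_t\in\mathbb R^p,\quad t=0,\dots,T-1 .$$
Write $z=(x,u)$ and $d=n+p$. A *plan* is a sequence $\mathbf u=(u_0,\dots,u_{T-1})$. Balls $B(z,\rho)$ are closed and Euclidean, and $\operatorname{osc}_B g=\max_{a,b\in B}|g(a)-g(b)|$.

**Assumption 1.** The map $f$ is $C^2$, each $f(\cdot,u)$ is a diffeomorphism of $\mathbb R^n$, and $\partial_uf$ has rank $p$ everywhere.

The lower bounds also need controllability.

**Assumption 2.** Every state is the endpoint $x_{T-1}$ of some trajectory along which $\partial x_{T-1}/\partial(u_0,\dots,u_{T-2})$ has rank $n$.

The learned model is $\phi=f+e$. Fix a ball $\Omega\subset\mathbb R^d$, and let $\mathcal E$ be the set of continuous errors $e:\mathbb R^d\to\mathbb R^n$ that satisfy $|e|\le1$ and vanish outside $\Omega$. The support condition costs nothing in the main upper bound. Predicted trajectories stay in a bounded set, outside which $e$ can be cut off.

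A *task* consists of costs $c_0,\dots,c_T$, a ball of plans $\mathcal U=B(0,U)$, and a distribution of instances $\xi=(x_0,y)\in\mathbb R^{2n}$ with compact support $\Xi$. Here $x_0$ is the start and $y$ is the goal. The true cost and the suboptimality of a plan are
$$J(\xi,\mathbf u)=\sum_{t<T}c_t(z_t)+c_T(x_T)+\tfrac12|x_T-y|^2,\qquad R(\xi,\mathbf u)=J(\xi,\mathbf u)-\min_{\mathcal U}J(\xi,\cdot).$$

Let $\mathcal H_t(x,u,\lambda)=c_t(x,u)+\lambda\cdot f(x,u)$. Every plan has costates $\lambda_t$ and triples $\theta_t=(x_t,u_t,\lambda_{t+1})$, defined by
$$\lambda_T=\nabla c_T(x_T)+x_T-y,\qquad \lambda_t=\partial_x\mathcal H_t(\theta_t).$$
Put $F_t^-=(x,\partial_x\mathcal H_t,\partial_u\mathcal H_t)$ and $F_t^+=(f,\lambda,\partial_u\mathcal H_t)$. The chain rule gives $\lambda_0=\partial_{x_0}J$ and
$$F_t^-(\theta_t)=(x_t,\lambda_t,\partial_{u_t}J),\qquad F_t^+(\theta_t)=(x_{t+1},\lambda_{t+1},\partial_{u_t}J). \tag{1}$$

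**Definition 1.** A task is *$M$-regular* if the following hold.

1. $U\le M$, $\Xi\subset B(0,M)$, and $\xi$ has a density bounded by $M$. Each $c_t$ is $C^2$, with $|\nabla c_t(0)|\le M$ and $\|D^2c_t\|\le M$.
2. For each $\xi\in\Xi$, the minimum of $J(\xi,\cdot)$ over $B(0,U+1)$ is attained in $\mathcal U$.
3. For each $t$ and both signs, $|\theta_t-\theta_t'|\le M|F_t^\pm(\theta_t)-F_t^\pm(\theta_t')|$ for all triples arising from $\Xi\times\mathcal U$.

The last condition is a twist condition, as in discrete mechanics [25]. It says that the first-order optimality equations can be solved forward and backward in time. It does not require optimal plans to be unique or nondegenerate.

Let $\hat J_\tau(\xi,\mathbf u)$ be the cost computed with $f$ for the first $\tau$ transitions and with $\phi$ afterward. This is the cost predicted at time $\tau$, once $x_\tau$ has been measured.

**Definition 2.** A sequence $\mathbf u^{-1},\mathbf u^0,\dots,\mathbf u^{T-1}\in\mathcal U$ is an *admissible run* if $R(\xi,\mathbf u^{-1})=0$ and, for each $\tau\ge0$, the plans $\mathbf u^\tau$ and $\mathbf u^{\tau-1}$ share their first $\tau$ inputs and satisfy
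$$\hat J_\tau(\xi,\mathbf u^\tau)\le\hat J_\tau(\xi,\mathbf u^{\tau-1}).$$
The executed plan is $\mathbf u^{T-1}$.

In words, the planner finds a plan that its model rates at least as well as a truly optimal one. It may later switch to any continuation that the model rates no worse. Exact open-loop planning and exact shrinking-horizon model predictive control are both admissible. Define
$$\operatorname{Reg}_M(e)=\sup\,\mathbb E_\xi\max_{\text{admissible runs}}R(\xi,\mathbf u^{T-1}),\qquad \operatorname{Reg}^{\rm ex}_M(e)=\sup\,\mathbb E_\xi\min_{\mathbf u\in\arg\min_{\mathcal U}\hat J_0}R(\xi,\mathbf u),$$
with suprema over $M$-regular tasks. Both integrands are semicontinuous, hence measurable. The second quantity is the regret of the exact open-loop planner with ties broken in its favor, so $\operatorname{Reg}^{\rm ex}_M\le\operatorname{Reg}_M$.

**Example 1 (Constant Input Matrix).** Let $f(x,u)=a(x)+Bu$, where $a$ is a $C^2$ diffeomorphism and $B$ has rank $p$. Let $c_t=q_t(x)+\mu|u|^2$ and $c_T=q_T$, with $\mu>0$ and any $C^2$ functions $q_t\ge0$ of bounded Hessian. From $F_t^-$ one recovers $x,\lambda,u$ in that order, and from $F_t^+$ one recovers $\lambda,u,x$. Both recoveries are Lipschitz on bounded sets. For any bounded, compactly supported density and large $U$, the task is therefore $M$-regular for some $M$. The $q_t$ may encode any number of soft obstacles.

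**Example 2 (Mechanical Systems).** Let $q^+=q+\Delta t\,v$ and $v^+=v+\Delta t\,(u+b(q,v))$, where $b$ is a Lipschitz $C^2$ force such as smoothed friction. For small $\Delta t$ this is an instance of Example 1 with $p=n/2$. Assumption 2 holds for $T\ge3$.

## III. The Planning Loss

Near an optimal plan, a detour from $z$ to $z'$ costs at most a multiple of $|z'-z|^2$. It changes the prediction error by $e(z')-e(z)$. The best trade between the two defines the *planning loss*
$$k(z)=\sup_{z'}\big\{|e(z')-e(z)|-|z'-z|^2\big\},\qquad \mathcal K(e)=\int_{\mathbb R^d}\big(|e|^2+k\big)\,dz .$$
It is convex in $e$ and does not depend on the task. We write $\asymp$ for equality up to positive constant factors.

**Theorem 1.** *Let Assumption 1 hold.*

*(a) For every $M$ there is $C=C(f,T,M)$ such that $\operatorname{Reg}_M(e)\le C\,\mathcal K(e)$ for all $e\in\mathcal E$.*

*(b) If Assumption 2 also holds, there are $M_0$ and $c>0$, depending on $f,T,\Omega$, such that $\operatorname{Reg}_M(e)\ge c\,\mathcal K(e)$ for all $M\ge M_0$ and $e\in\mathcal E$.*

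*(c) Under both assumptions, for fixed $S$ and large enough $M$, all $C^2$ errors $e\in\mathcal E$ with $\|D^2e\|\le S$ satisfy*
$$\operatorname{Reg}^{\rm ex}_M(e)\asymp\operatorname{Reg}_M(e)\asymp\int\big(|e|^2+\|De\|^2\big)\,dz,$$
*with constants independent of $e$.*

*Proof.* See Section IV. ∎

A model is thus sufficiently accurate for regret of order $\epsilon$ if and only if $\mathcal K(e)=O(\epsilon)$. In any class of models with errors in $\mathcal E$, however small its capacity, a minimizer of $\mathcal K$ has regret within a constant factor of the best in the class.

Prediction error has no such property. For a fixed smooth bump $\varphi$, the following errors all have $\int|e|\asymp\epsilon$.

| Error | Order of regret |
|---|---|
| bias $\epsilon\varphi(z)$ | $\epsilon^2$ |
| ripple of amplitude $\epsilon\varphi(z)$ and wavelength $\sqrt\epsilon$ | $\epsilon$ |
| spike of height 1 and volume $\epsilon$ | $1$ |

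Part (c) supports the hypothesis in [1, Sec. VI-B] that poor model gradients harm the controller. It also shows that the loss used in Sobolev training [17] is the right one when curvature is bounded.

For a particular task, fine accuracy is needed only near good plans. This justifies the selective accuracy proposed in [1].

**Corollary 1.** *Let Assumption 1 hold, and fix an $M$-regular task and $\epsilon\in(0,1]$. Let $\mathcal A$ be the $\epsilon$-neighborhood of the pairs $z_t$ visited by plans with $R\le\epsilon$. Let $\chi$ be a continuous, compactly supported function with values in $[0,1]$ that equals 1 on $\mathcal A$. There are $c,C>0$, depending only on $f,T,M$, such that every continuous $e$ with $\sup|e|\le c\epsilon$ has expected regret at most $C\mathcal K(\chi e)$ on this task.*

*Proof.* Predicted and true trajectories of the same plan differ by at most $C\sup|e|$, and so do their costs. Every plan in an admissible run therefore has $R\le C\sup|e|$. For small $c$, all predicted trajectories of the run lie in $\mathcal A$. The run is then admissible for $f+\chi e$, and Theorem 1(a) applies. ∎

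The theorem has limits. Its constants are not optimized, and the proof gives at least exponential growth in the horizon and the dimension. It does not cover process noise, active input bounds, a fixed goal, or discontinuous true dynamics such as the dry friction simulated in [1]. The lower bounds are worst cases over tasks. For rough models, part (b) also takes the worst admissible planner. Part (c) and Theorems 2 and 3 hold for the exact planner as well.

## IV. Proof of Theorem 1

The upper bound follows from a statement about all plans at once.

**Proposition 1.** *Under Assumption 1, for every $M$-regular task and $e\in\mathcal E$ there are functions $b_\tau(\xi)$ and $Y(\xi)\ge0$ such that $\mathbb EY\le C\mathcal K(e)$ and*
$$\big|\hat J_\tau(\xi,\mathbf u)-J(\xi,\mathbf u)-b_\tau(\xi)\big|\le\tfrac12R(\xi,\mathbf u)+Y(\xi)$$
*for all $\tau$, $\xi\in\Xi$ and $\mathbf u\in\mathcal U$.*

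To deduce part (a), let $R_\tau=R(\xi,\mathbf u^\tau)$ along an admissible run. Then
$$R_\tau-R_{\tau-1}\le\tfrac12(R_\tau+R_{\tau-1})+2Y,$$
so $R_\tau\le3R_{\tau-1}+4Y$. Since $R_{-1}=0$, we get $R_{T-1}\le2\cdot3^TY$.

Subsections A–D prove the proposition. There, $C$ depends only on $f,T,M$ unless it has a subscript. Subsections E and F prove parts (b) and (c).

We repeatedly use Vitali's lemma [28]. It states that a family of closed balls with positive, bounded radii has a countable disjoint subfamily $\{B_i\}$ with the following property. Each ball of the family lies in some fivefold dilate $5B_i$ and has at most twice the radius of that $B_i$.

### A. Smoothing the Error

**Lemma 1.** *Let $g,h\ge0$ be measurable on $\mathbb R^q$ and let $\Lambda\ge1$. Suppose that whenever $g(z)>0$, there is $\rho\in[g(z),2]$ such that $B(z,\Lambda\rho)$ contains a ball of radius $\rho/\Lambda$ on which $h\ge\rho/\Lambda$. Then $\int g^2\le C_{q,\Lambda}\int h^2$.*

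For $A\ge1$, define $\rho_A(z)=\max\{\rho\ge0:\operatorname{osc}_{B(z,\rho)}e\ge A\rho^2\}$.

**Lemma 2.** *Let $e\in\mathcal E$.*

*(a) We have $\int k\le C_A\int\rho_A^2$.*

*(b) Let $0<\mathcal K(e)\le1$ and $\kappa\in(0,1]$. There are smooth functions $r>0$ and $e_1$ such that*
$$|\nabla r|\le\kappa,\qquad \sup r\le C\mathcal K(e)^{1/(d+2)},\qquad \int_Br^2\le C_{\kappa,B}\,\mathcal K(e)\ \text{ for every ball }B,$$
$$|e|+|e_1|+\|De_1\|\le Cr,\qquad |e-e_1|\le16r^2 .$$

*Proof of Lemmas 1 and 2.* See Appendix A. ∎

Proposition 1 is trivial when $\mathcal K(e)=0$. It is also trivial when $\mathcal K(e)$ exceeds a fixed positive constant, because $|\hat J_\tau-J|\le C$. We may therefore assume that $\mathcal K(e)$ is small and apply Lemma 2(b). The value of $\kappa$ is chosen later.

Write $\sigma=(\xi,\mathbf u)$ and fix $\tau$. Let $G=\hat J_\tau-J$, and let $G_1$ be the same difference for the model $f+e_1$. Put $h(\sigma)=\sum_{t<T}r(z_t(\sigma))$, summed along the true trajectory. On any fixed ball of $\sigma$,
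$$|G-G_1|\le Ch^2,\qquad |\nabla G_1|\le Ch,\qquad |\nabla h|\le C\kappa. \tag{2}$$

To see this, let $\hat z_t$ and $z^1_t$ be the predicted trajectories that define $G$ and $G_1$. Since $|e|\le Cr$ and $r$ is 1-Lipschitz,
$$|\hat x_{t+1}-x_{t+1}|\le C|\hat x_t-x_t|+Cr(z_t).$$
Hence $|\hat z_t-z_t|\le Ch$ and $r(\hat z_t)\le Ch$. The same holds for $z_t^1$. Next,
$$|\hat x_{t+1}-x^1_{t+1}|\le C|\hat x_t-x^1_t|+16r(\hat z_t)^2,$$
which gives the first bound. The gradient of the cost is a polynomial in the Jacobians of the dynamics and the cost gradients along the trajectory. Each factor changes by at most $Ch$ when $f$ is replaced by $f+e_1$, which gives the second bound. The third is immediate.

### B. Convex Coordinates for Nearly Optimal Plans

Let $\mathcal S=\Xi\times\mathcal U$ and $s(\sigma)=\sqrt{R(\sigma)}$. Let $L$ bound $|\nabla J|$ and $\|D^2J\|$ on $B(0,M)\times B(0,M+1)$. The step $-\nabla_{\mathbf u}J/L$ has length at most one, so Definition 1.2 gives
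$$|\nabla_{\mathbf u}J(\sigma)|\le\sqrt{2L}\,s(\sigma),\qquad\sigma\in\mathcal S. \tag{3}$$

Put $P(\sigma)=\frac{L+1}2|\xi|^2-J(\sigma)$ and $w(\sigma)=\nabla_\xi P(\sigma)\in\mathbb R^{2n}$. For all $\xi\in\mathbb R^{2n}$, define
$$\psi(\xi)=\max_{\sigma'=(\xi',\mathbf u')\in\mathcal S}\Big\{P(\sigma')+w(\sigma')\cdot(\xi-\xi')+\tfrac12|\xi-\xi'|^2\Big\}.$$
Each $P(\cdot,\mathbf u)$ is 1-strongly convex on $B(0,M)$, so $\psi(\xi)=\max_{\mathcal U}P(\xi,\cdot)$ on $\Xi$. The function $\psi-\frac12|\cdot|^2$ is convex and $C$-Lipschitz. The convex conjugate $\psi^*$ therefore has a 1-Lipschitz gradient, and $|\nabla\psi^*(w)-w|\le C$.

The function
$$V_\xi(w)=\psi^*(w)+\psi(\xi)-\xi\cdot w$$
is convex, has minimum zero, and satisfies $|\nabla V_\xi|^2\le2V_\xi$. Since $\psi\ge P(\sigma)+w(\sigma)\cdot(\,\cdot-\xi)$, we have $\psi^*(w(\sigma))\le w(\sigma)\cdot\xi-P(\sigma)$. Thus, for $\sigma=(\xi,\mathbf u)\in\mathcal S$,
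$$V_\xi(w(\sigma))\le R(\sigma),\qquad |\nabla\psi^*(w(\sigma))-\xi|\le\sqrt2\,s(\sigma). \tag{4}$$
The same gradient bounds show that all sets $\{V_\xi\le\max_{\mathcal S}R\}$ with $\xi\in\Xi$ lie in one ball $W_0=B(0,C)$. Let $W$ be the closed 1-neighborhood of $W_0$.

For $\sigma,\sigma'\in\mathcal S$, write $\Delta$ for differences and put $\bar s=s(\sigma)+s(\sigma')$. We claim that
$$|\Delta\sigma|\le C(|\Delta\theta_t|+\bar s)\ \text{ for every }t,\qquad |\Delta\sigma|\le C_0(|\Delta w|+\bar s), \tag{5}$$
where $C_0$ depends only on $f,T,M$.

By (1), (3) and Definition 1.3, the three quantities
$$|\Delta(x_t,\lambda_t)|+\bar s,\qquad |\Delta\theta_t|+\bar s,\qquad |\Delta(x_{t+1},\lambda_{t+1})|+\bar s$$
are comparable. Chaining over $t$ and using $y=\nabla c_T(x_T)+x_T-\lambda_T$ gives the first inequality. By (4), $|\Delta\xi|\le|\Delta w|+\sqrt2\,\bar s$. Since $\lambda_0$ is the first block of $(L+1)\xi-w$, we get $|\Delta(x_0,\lambda_0)|\le C(|\Delta w|+\bar s)$. This gives the second inequality.

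### C. Extension to the Convex Coordinates

Between tied plans there are values of $w$ that correspond to no good plan. We extend $G_1$ across these gaps. Following McShane's formula for Lipschitz extension, define
$$\delta(w)=\min_{\sigma\in\mathcal S}\{|w-w(\sigma)|+s(\sigma)\},\qquad X_i(w)=\min_{\sigma\in\mathcal S}\{\sigma_i+C_0|w-w(\sigma)|+C_0s(\sigma)\},$$
where $i$ ranges over the coordinates of $\sigma$. Both $\delta$ and $X=(X_i)$ are $C$-Lipschitz. By (5) and the triangle inequality,
$$|X(w)-\sigma|\le C\big(|w-w(\sigma)|+s(\sigma)\big)\quad\text{for all }w\text{ and all }\sigma\in\mathcal S. \tag{6}$$

With $\zeta$ uniform in the unit ball of $\sigma$-space, put
$$\tilde G(w)=\mathbb E_\zeta\, G_1\big(X(w)+\delta(w)\zeta\big),\qquad \tilde h(w)=\mathbb E_\zeta\, h\big(X(w)+\delta(w)\zeta\big).$$
For $w\in W$ the arguments lie in a fixed ball, so (2) applies. Integrate (2) along the image of a segment $[w,w']\subset W$ and average over $\zeta$. This gives $C_1=C_1(f,T,M)\ge1$ with
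$$|\tilde h(w)-\tilde h(w')|\le C_1\kappa|w-w'|,\qquad |\tilde G(w)-\tilde G(w')|\le C_1|w-w'|\max_{[w,w']}\tilde h. \tag{7}$$

We next prove that
$$\int_W\tilde h^2\,dw\le C_\kappa\,\mathcal K(e). \tag{8}$$

Fix $t$ and let $Z(w)=z_t(X(w))$. The key estimate is that, for every ball $B(z,\rho)\subset\mathbb R^d$,
$$\operatorname{vol}\{w\in W:\ Z(w)\in B(z,\rho),\ \delta(w)\le\rho\}\le C\rho^d. \tag{9}$$
This is trivial for $\rho\ge1$. For $\rho<1$, each $w$ in the set has some $\sigma\in\mathcal S$ with $|w-w(\sigma)|+s(\sigma)\le\rho$. By (6), $|z_t(\sigma)-z|\le C\rho$. Then (3) gives
$$\big|\partial_uc_t(z)+\partial_uf(z)^\top\lambda_{t+1}(\sigma)\big|\le C\rho .$$
Since $\partial_uf$ has rank $p$, the bounded vector $\lambda_{t+1}(\sigma)$ lies within $C\rho$ of a fixed affine space of dimension $n-p$. The triples $\theta_t(\sigma)$ are therefore covered by $C\rho^{p-n}$ balls of radius $\rho$. By (5), and because $w(\cdot)$ is Lipschitz, each of these balls accounts for a set of $w$ of diameter at most $C\rho$. The total volume is at most $C\rho^{p-n}\rho^{2n}=C\rho^d$, which proves (9).

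By Assumption 1, $\sigma\mapsto(x_t,y,\mathbf u)$ is a diffeomorphism. When $\delta(w)>0$, the point $z_t(X(w)+\delta(w)\zeta)$ thus has density at most $C\delta(w)^{-d}$, supported in $B(Z(w),C\delta(w))$ with $C\ge1$. Let $r_t(w)$ be the mean of $r$ on that ball, or $r(Z(w))$ if $\delta(w)=0$. Then $\tilde h\le C\sum_tr_t$.

Suppose $r_t(w)>\mu$. Then $r$ has mean above $\mu$ on a ball centered at $Z(w)$ whose radius is positive and at least $\delta(w)$. All these balls lie in a fixed ball $B$. Vitali's lemma and (9), applied to the dilates $5B_i$, give
$$\operatorname{vol}\{w\in W:r_t>\mu\}\le C\sum_i\operatorname{vol}B_i\le\frac C\mu\int_{B\cap\{r>\mu/2\}}r .$$
Integrating against $2\mu\,d\mu$ yields $\int_Wr_t^2\le C\int_Br^2$. Lemma 2(b) now gives (8).

### D. The Descent Argument

**Lemma 3.** *Let $\beta:W\to(0,1]$ be $\frac12$-Lipschitz, and suppose that $|g(w)-g(w')|\le|w-w'|\max_{[w,w']}\beta$ on $W$. Put*
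$$Y_0(\xi)=\int_W\beta(w)^{2-2n}\,\mathbf 1\{|\nabla\psi^*(w)-\xi|\le8\beta(w)\}\,dw .$$
*Then $\int Y_0\,d\xi\le C\int_W\beta^2$. If $\xi\in\Xi$, $w^\star$ minimizes $V_\xi$, and $V_\xi(w)\le\max_{\mathcal S}R$, then*
$$|g(w)-g(w^\star)|+\beta(w)^2\le2V_\xi(w)+CY_0(\xi).$$

*Proof.* See Appendix B. ∎

For $A\ge1$, take $g=A\tilde G$ and $\beta=C_1A\tilde h$. By (7) and Lemma 2(b), the hypotheses hold when $C_1^2A\kappa\le\frac12$ and $\mathcal K(e)$ is small enough.

Let $\sigma=(\xi,\mathbf u)\in\mathcal S$, $w=w(\sigma)$ and $s=s(\sigma)$. Since $\delta(w)\le s$, (6) shows that all points $X(w)+\delta(w)\zeta$ lie in $B(\sigma,Cs)$. On that ball, $h\le\tilde h(w)+C\kappa s$. By (2),
$$|G(\sigma)-\tilde G(w)|\le C\big(\tilde h(w)^2+\tilde h(w)s+\kappa s^2\big)\le\frac CA\big(\beta(w)^2+s^2\big)+C\kappa s^2 .$$
Lemma 3 and (4) then give
$$|G(\sigma)-\tilde G(w^\star)|\le C\big(A^{-1}+\kappa\big)R(\sigma)+CY_0(\xi).$$

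Choose $A$ large and then $\kappa$ small, so that the coefficient of $R$ is at most $\frac12$. Put $b_\tau(\xi)=\tilde G(w^\star)$ and $Y=CY_0$, which does not depend on $\tau$. The density of $\xi$ is at most $M$, so (8) gives $\mathbb EY\le C\mathcal K(e)$. This proves Proposition 1 and Theorem 1(a).

### E. Lower Bound

Constants now depend on $f,T,\Omega$. We construct a family of convex tasks that detects every error.

*Controllable plans.* Let $\Omega^+$ be the closed 2-neighborhood of $\Omega$. Use $(x_{T-1},\mathbf u)$ as coordinates for the pairs $(x_0,\mathbf u)$. The rank condition of Assumption 2 is open and does not involve $u_{T-1}$. A finite union of boxes therefore gives a compact set $\mathcal Q$ of pairs on which it holds, and such that
$$\int_{\mathcal Q}g(z_{T-1})\ge c\int_{\Omega^+}g,\qquad \int_{\mathcal Q}g(z_t)\le C\int g\qquad\text{for all }g\ge0\text{ and all }t. \tag{10}$$

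On $\mathcal Q$, the maps from $\mathbf u$ to $z_{T-1}$, $x_{T-1}$ and $x_T$ are submersions. By compactness there are $c_0,\rho_0\in(0,1]$ with the following property for all $(x_0,\mathbf u)\in\mathcal Q$ and $\rho\le\rho_0$. Each of the three maps has a continuous right inverse from the ball of radius $c_0\rho$ around its value into $B(\mathbf u,\rho)$.

Let $\hat z_t$ be the trajectory predicted from time 0, and put $\varepsilon_t=\hat x_t-x_t$. We will use the following fact.

**(∗)** *If $|\varepsilon_{T-1}|\le c_0\rho/2$ on $B(\mathbf u,\rho)$, then $\hat z_{T-1}$ takes every value in $B(z_{T-1}(\mathbf u),c_0\rho/2)$ on that ball of plans.*

Indeed, let $\iota$ be the right inverse of $z_{T-1}$ and let $z'$ be the desired value. The map $z\mapsto z'-(\varepsilon_{T-1}(\iota(z)),0)$ sends $B(z_{T-1}(\mathbf u),c_0\rho)$ into itself. Brouwer's theorem gives a fixed point $z$, and $\iota(z)$ is the required plan.

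*The tasks.* Choose $U$ with $\mathcal Q\subset B(0,U)\times B(0,U-6)$, and put $\mathcal Q'=B(0,U)\times B(0,U-3)$. Let $x_0$ and $y$ be independent and uniform in $B(0,U)$ and $B(0,\alpha)$, for a small $\alpha$. With $\Psi=(x_1,\dots,x_T,|x_{T-1}|^2,|x_T|^2)$, consider
$$J=\tfrac12|\mathbf u-\mathbf b|^2+a\cdot\Psi-y\cdot x_T+\tfrac12|y|^2,\qquad |a|\le2\alpha,\quad|\mathbf b|\le U-2 .$$
This has the required form, with $-\frac12|x_T|^2$ included in $c_T$. Write $a'\cdot\Psi=a\cdot\Psi-y\cdot x_T$.

For small $\alpha$, the gradient and Hessian of $a'\cdot\Psi$ in $\mathbf u$ have norm at most $\frac12$ on $B(0,U+1)$. So $J$ has a unique minimizer there, $\mathbf u^\star\in B(\mathbf b,1)$, and
$$\tfrac14|\mathbf u-\mathbf u^\star|^2\le R\le|\mathbf u-\mathbf u^\star|^2. \tag{11}$$
All costates are $O(\alpha)$. For two triples we therefore have
$$\Delta\partial_x\mathcal H_t=\partial_xf^\top\Delta\lambda+O(\alpha|\Delta z|),\qquad \Delta\partial_u\mathcal H_t=\Delta u+\partial_uf^\top\Delta\lambda+O(\alpha|\Delta z|).$$
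Assumption 1 also gives $|\Delta x|\le C(|\Delta f|+|\Delta u|)$. These relations yield both twist inequalities for small $\alpha$. All the tasks are thus $M_0$-regular for one $M_0$.

Average the regret over uniformly distributed $a$ and $\mathbf b$. For each $y$, the vector $a'$ covers $B(0,\alpha)$. The map $\mathbf u^\star\mapsto\mathbf b=\mathbf u^\star+\nabla_{\mathbf u}(a'\cdot\Psi)$ sends $B(0,U-3)$ injectively into $B(0,U-2)$, with Jacobian at least $2^{-pT}$. By (11), for $M\ge M_0$,
$$\operatorname{Reg}_M(e)\ge c\int_{|a'|\le\alpha}\int_{\mathcal Q'}|\hat{\mathbf u}-\mathbf u^\star|^2\,d(x_0,\mathbf u^\star)\,da'. \tag{12}$$
Here $\hat{\mathbf u}\in\mathcal U$ is the farthest plan from $\mathbf u^\star$ with $\hat J_0(\hat{\mathbf u})\le\hat J_0(\mathbf u^\star)$. Executing it without replanning is admissible. The same inequality holds for $\operatorname{Reg}^{\rm ex}_M$ when $\hat{\mathbf u}$ is the nearest minimizer of $\hat J_0$.

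*From regret to trajectory error.* For fixed $x_0$, let $\Gamma(\mathbf u)$ be the predicted value of $\Psi$ minus its true value, so that $\hat J_0-J=a'\cdot\Gamma$. Define
$$\varrho(x_0,\mathbf u^\star)=\max\big\{|\mathbf u-\mathbf u^\star|:\ \mathbf u\in\mathcal U,\ |\Gamma(\mathbf u)-\Gamma(\mathbf u^\star)|\ge\tfrac2\alpha|\mathbf u-\mathbf u^\star|^2\big\}.$$
For any vector $v$, at least a fixed fraction of the $a'\in B(0,\alpha)$ satisfy $a'\cdot v\le-\frac\alpha2|v|$. Take $v=\Gamma(\mathbf u)-\Gamma(\mathbf u^\star)$ for a maximizing $\mathbf u$. For those $a'$, (11) gives $\hat J_0(\mathbf u)\le\hat J_0(\mathbf u^\star)$. Hence (12) implies $\int_{\mathcal Q'}\varrho^2\le C\operatorname{Reg}_M(e)$.

On $\mathcal Q$, let
$$\omega(x_0,\mathbf u)=\max\big\{\rho\in[0,1]:\ \operatorname{osc}_{B(\mathbf u,\rho)}\Gamma\ge\tfrac{64}\alpha\rho^2\big\}.$$
Suppose $2\omega\le|\mathbf u^\star-\mathbf u|\le3\omega$. Some $\mathbf u'\in B(\mathbf u,\omega)$ has $|\Gamma(\mathbf u')-\Gamma(\mathbf u^\star)|\ge32\omega^2/\alpha$, and $\omega\le|\mathbf u'-\mathbf u^\star|\le4\omega$. So $\varrho\ge\omega$ on this annulus. Lemma 1, applied for each $x_0$, gives
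$$\int_{\mathcal Q}\omega^2\le C\operatorname{Reg}_M(e). \tag{13}$$

*From trajectory error to model error.* We claim that, for a large fixed $A$,
$$|e(z_{T-1})|+\rho_A(z_{T-1})\le C\omega\quad\text{on }\mathcal Q. \tag{14}$$
The left side is bounded, so we may assume that $\omega$ is below any fixed positive constant.

Let $\omega<\rho\le\rho_0$ and $j\in\{T-1,T\}$. Both $\varepsilon_j$ and $2x_j\cdot\varepsilon_j+|\varepsilon_j|^2$ are components of $\Gamma$, so they oscillate by at most $C\rho^2$ on $B(\mathbf u,\rho)$. All the quantities involved are bounded. It follows that
$$\big|(x_j(\mathbf u')-x_j(\mathbf u))\cdot\varepsilon_j(\mathbf u)\big|\le C\rho^2,\qquad\mathbf u'\in B(\mathbf u,\rho).$$
The first factor takes every value of length $c_0\rho$, so $|\varepsilon_j(\mathbf u)|\le C\rho$. Letting $\rho\downarrow\omega$ gives $|\varepsilon_j(\mathbf u)|\le C\omega$.

Thus $|\varepsilon_j|\le C(\omega+\rho^2)$ on $B(\mathbf u,\rho)$. This is at most $c_0\rho/2$ whenever $C_2\omega<\rho\le\rho_1$, for suitable constants $C_2>1$ and $\rho_1\le\rho_0$. For such $\rho$, write
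$$e(\hat z_{T-1})=\varepsilon_T-Q\,\varepsilon_{T-1},\qquad Q=\int_0^1\partial_xf(x_{T-1}+t\varepsilon_{T-1},u_{T-1})\,dt .$$
The matrix $Q$ is bounded and oscillates by at most $C\rho$ on $B(\mathbf u,\rho)$. By (∗), we get $|e|\le C\rho$ and $\operatorname{osc}e\le C\rho^2$ on $B(z_{T-1},c_0\rho/2)$. On balls of radius above $c_0\rho_1/2$ we use $\operatorname{osc}e\le2$. This proves (14).

Both $e$ and $\rho_A$ vanish outside $\Omega^+$. Lemma 2(a), (10), (14) and (13) give
$$\mathcal K(e)\le C\int_{\Omega^+}\big(|e|^2+\rho_A^2\big)\le C\int_{\mathcal Q}\omega^2\le C\operatorname{Reg}_M(e),$$
which is Theorem 1(b).

### F. Models of Bounded Curvature

Let $\|D^2e\|\le S$. Taylor's formula gives
$$k(z)\ge\sup_{t\ge0}\big\{t\|De(z)\|-(1+\tfrac S2)t^2\big\}=\frac{\|De(z)\|^2}{4+2S}.$$
It also gives $\operatorname{osc}_{B(z,\rho)}e\le2\rho\|De(z)\|+S\rho^2$, so $\rho_{S+2}\le\|De\|$. By Lemma 2(a), $\mathcal K(e)\asymp\int(|e|^2+\|De\|^2)$.

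The first two derivatives of $\Gamma$ are now bounded in terms of $S$. After shrinking $\alpha$, the function $\hat J_0$ also satisfies (11) around its own minimizer $\hat{\mathbf u}$. Any $\mathbf u$ with $\hat J_0(\mathbf u)\le\hat J_0(\mathbf u^\star)$ then has $|\mathbf u-\hat{\mathbf u}|\le2|\mathbf u^\star-\hat{\mathbf u}|$, and so $|\mathbf u-\mathbf u^\star|\le3|\hat{\mathbf u}-\mathbf u^\star|$.

The two versions of the integral in (12) therefore differ by a factor of at most 9. Subsection E then gives $\operatorname{Reg}^{\rm ex}_M(e)\ge c\mathcal K(e)$. Together with part (a), this proves part (c). ∎

## V. Choice of Constraints

The constraints in both examples of [1] restrict only the size of the error. Call a nonempty set $\mathcal C\subset\mathcal E$ a *magnitude specification* if $e\in\mathcal C$, $e'\in\mathcal E$ and $|e'|\le|e|$ pointwise imply $e'\in\mathcal C$. Any family of weighted, regional, normalized or pointwise bounds on $|e|$ defines such a set. Put
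$$m(z)=\sup_{z'}\big\{|e(z')|-|z'-z|^2\big\},\qquad\mathcal M(e)=\int m\,dz .$$
Since $|e|^2\le|e|\le m$ and $k\le2m$, we have $\mathcal K\le3\mathcal M$.

**Theorem 2.** *Let Assumptions 1 and 2 hold, and fix $M\ge M_0$. Uniformly over all magnitude specifications $\mathcal C$,*
$$\sup_{e\in\mathcal C}\operatorname{Reg}^{\rm ex}_M(e)\asymp\sup_{e\in\mathcal C}\operatorname{Reg}_M(e)\asymp\sup_{e\in\mathcal C}\mathcal M(e).$$

*Proof.* See Appendix C. ∎

An allowed error of size $\delta$ at one point counts as much as that error on a whole ball of radius $\sqrt\delta$. In particular, finitely many average constraints with integrable weights and positive tolerances cannot guarantee small regret by themselves. They all admit a thin enough spike of height one.

Average constraints become useful when the model is regular. Let $\|e\|_{C^\nu}$ be the Hölder norm of order $\nu$. For $\nu=1$ we use the Lipschitz norm, and for larger integers the usual $C^\nu$ norm.

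**Theorem 3.** *Let Assumptions 1 and 2 hold, fix $\nu>0$, and let $M$ be large enough. As $\epsilon\to0$, the suprema of both $\operatorname{Reg}^{\rm ex}_M$ and $\operatorname{Reg}_M$ over*
$$\Big\{e\in\mathcal E:\ \|e\|_{C^\nu}\le1,\ \int|e|\le\epsilon\Big\}$$
*have exact order $\epsilon^{\gamma(\nu)}$, where*
$$\gamma(\nu)=\begin{cases}\dfrac{2\nu}{2\nu+(2-\nu)d},&\nu\le2,\\[3mm] 1+\dfrac{\nu-2}{\nu+d},&\nu\ge2.\end{cases}$$

*Proof.* See Appendix D. ∎

Passing through the largest error and a simulation lemma gives only the exponent $\nu/(\nu+d)$. Take $d=16$, the dimension of the quadrotor model in [1]. For twice differentiable models that argument gives $\epsilon^{1/9}$, while the true order is $\epsilon$. If the error is known only to be Lipschitz, as for a ReLU network with bounded slope, the true order is $\epsilon^{1/9}$.

The planning loss cannot be read from one transition, since it compares errors at different points. The next bound uses only the observed next state and the Hessian of the model.

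**Theorem 4.** *Let Assumption 1 hold, and let the data $(x_t,u_t)$ have density at least $\mu>0$ on $\Omega$. Define*
$$\ell(\phi)=|\phi(x_t,u_t)-x_{t+1}|\,\big(1+\|D^2\phi(x_t,u_t)\|\big)^d .$$
*Every $C^2$ model with $\phi-f\in\mathcal E$ satisfies $\operatorname{Reg}_M(\phi-f)\le(C/\mu)\,\mathbb E\,\ell(\phi)$, where $C=C(f,T,M,\Omega)$.*

*Proof.* See Appendix E. ∎

The constraint $\mathbb E\,\ell(\phi)\le\epsilon$ has the form used in [1], so it can be passed to the primal-dual method given there. The output can be certified whether or not that method converges.

Suppose that $\ell\le\bar\ell$ on a class of such models, and let $\mathfrak R_N$ be the Rademacher complexity of the resulting losses. Given $N$ independent transitions, the standard uniform bound [27, Thm. 3.3] shows that with probability at least $1-\delta$, every model in the class satisfies
$$\operatorname{Reg}_M(\phi-f)\le\frac C\mu\Bigg(\frac1N\sum_{i=1}^N\ell_i(\phi)+2\mathfrak R_N+\bar\ell\sqrt{\frac{\log(1/\delta)}{2N}}\Bigg).$$

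## VI. Conclusion

For smooth deterministic systems and regular tasks with a random start and goal, the planning loss $\mathcal K$ determines the worst-case regret of a model up to constants. It shows that the local variation of the error matters along with its size. Constraints on size alone are governed by the larger quantity $\mathcal M$, and they give a linear guarantee once the curvature of the model is controlled.

The main questions left open are the dependence of the constants on the horizon and the form of the loss when input or state constraints are active. Active constraints concentrate optimal plans on boundaries, so we expect additional boundary terms.

## Appendix A: Proofs of Lemmas 1 and 2

*Lemma 1.* For $t>0$, apply Vitali's lemma to the balls $B(z,\Lambda\rho)$ with $g(z)>t$. Each selected ball contains a ball, smaller by the factor $\Lambda^2$, on which $h>t/\Lambda$. Hence
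$$\operatorname{vol}\{g>t\}\le(5\Lambda^2)^q\operatorname{vol}\{h>t/\Lambda\}.$$
Integrate against $2t\,dt$. ∎

*Lemma 2(a).* Suppose $k(z)>0$, with maximizer $z'$, and put $\rho=|e(z')-e(z)|^{1/2}\le\sqrt2$. Then $\rho\ge\sqrt{k(z)}$ and $\rho\ge|z'-z|$. Cut $[z,z']$ into $j=\lceil4A\rceil$ equal pieces. One piece $[a,b]$ satisfies
$$|e(a)-e(b)|\ge\rho^2/j\ge A(2\rho/j)^2 .$$
Any ball of radius $2\rho/j$ centered in $B(a,\rho/j)$ contains $a$ and $b$. So $\rho_A\ge2\rho/j$ on $B(a,\rho/j)$. Apply Lemma 1 with $g=\sqrt k$, $h=\rho_A$ and $\Lambda=j$. ∎

*Lemma 2(b).* Let $\rho(z)=\max\{\rho_{16}(z),|e(z)|/8\}$. This function is upper semicontinuous, compactly supported and at most 1. We claim that
$$|e|^2+k\ge\rho(z)^2\quad\text{on }B(z,\rho(z)). \tag{15}$$
Write $\rho=\rho(z)$. If $\rho=\rho_{16}(z)$, each point of the ball has another point of the ball at which $e$ differs by at least $8\rho^2$. Then $k\ge8\rho^2-4\rho^2$. Otherwise $\rho=|e(z)|/8\le\frac18$, and the oscillation on the ball is below $16\rho^2\le2\rho$. Then $|e|\ge6\rho$ on the ball. This proves (15). Integrating it gives $\sup\rho\le C\mathcal K(e)^{1/(d+2)}$.

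The function $r_0(y)=\sup_z\{\rho(z)-\kappa|y-z|\}$ is $\kappa$-Lipschitz and at least $\rho$. If $r_0(y)>0$, a maximizer $z$ has $\rho(z)\ge r_0(y)$ and $|y-z|\le\rho(z)/\kappa$. Lemma 1 with $\Lambda=1+1/\kappa$, together with (15), gives $\int r_0^2\le C_\kappa\mathcal K(e)$.

Put $\epsilon=\sqrt{\mathcal K(e)}$, and let $r$ be the mollification of $r_0+2\epsilon$ at scale $\epsilon$. It is smooth and $\kappa$-Lipschitz, with $r_0+\epsilon\le r\le r_0+3\epsilon$. This gives the three bounds on $r$. Since $r>\rho$, we also have $|e|\le8r$ and $\operatorname{osc}_{B(z,r(z))}e\le16r(z)^2$.

Let $E(z,t)$ be the mollification of $e$ at scale $t$, and put $e_1(z)=E(z,r(z))$. Then $|e-e_1|\le16r^2$, and so $|e_1|\le Cr$. The derivatives of the mollifying kernel in $z$ and $t$ have mean zero and $L^1$ norm at most $C/t$. Hence
$$\|De_1(z)\|\le\frac C{r(z)}\operatorname{osc}_{B(z,r(z))}e\le Cr(z).\qquad∎$$

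## Appendix B: Proof of Lemma 3

The bound on $\int Y_0$ follows by integrating over $\xi\in\mathbb R^{2n}$ first.

Fix $\xi$ and write $V=V_\xi$, so that $\nabla V=\nabla\psi^*-\xi$. Call $v\in W_0$ *critical* if $|\nabla V(v)|\le3\beta(v)$. A step of length at most $\beta(v)$ from any $v\in W_0$ changes $g$ by less than $2\beta(v)^2$. Define the open set
$$I=\bigcup_{v\text{ critical}}\big(g(v)-2\beta(v)^2,\ g(v)+2\beta(v)^2\big),$$
and let $|I|$ be its length.

Walk from $w$ to $w^\star$ as follows.

- At a noncritical point $v$, move a distance $\beta(v)$ along $-\nabla V(v)$. This lowers $V$ by at least $3\beta(v)^2-\frac12\beta(v)^2\ge2\beta(v)^2$.
- At a critical point $v$, move toward $w^\star$ by $\min\{\beta(v),|v-w^\star|\}$. By convexity, this does not raise $V$.

The walk stays in $\{V\le V(w)\}\subset W_0$. Since $\beta$ is bounded below, there are finitely many noncritical steps, and the walk reaches $w^\star$.

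Let $\chi(t)=\int_0^t\mathbf 1_{\mathbb R\setminus I}$. A critical step leaves $\chi\circ g$ unchanged. A noncritical step changes it by at most the decrease in $V$. Therefore
$$|g(w)-g(w^\star)|\le V(w)+|I| .$$
Moreover, $\beta(w)^2\le V(w)/2$ if $w$ is noncritical, and $\beta(w)^2\le|I|/4$ if it is critical.

It remains to show that $|I|\le CY_0(\xi)$. Apply Vitali's lemma to the balls $B(v,\beta(v))$ with $v$ critical, obtaining disjoint balls $B_i=B(v_i,\beta_i)\subset W$. Each critical $v$ lies in some $5B_i$, so its interval lies within $C\beta_i^2$ of $g(v_i)$. Hence $|I|\le C\sum_i\beta_i^2$.

On $B_i$ we have $\beta_i/2\le\beta\le3\beta_i/2$ and $|\nabla V|\le4\beta_i\le8\beta$. So $B_i$ contributes at least $c\beta_i^2$ to $Y_0(\xi)$. ∎

## Appendix C: Proof of Theorem 2

The upper bounds follow from Theorem 1(a) and $\mathcal K\le3\mathcal M$. For the lower bound we show that the exact planner is drawn to spikes. Fix a unit vector $v\in\mathbb R^n$.

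**Lemma 4.** *There are $\eta\in(0,1)$ and $c>0$ with the following property. Take finitely many disjoint balls $B(\zeta_i,\sqrt{\delta_i})$ with $0<\delta_i\le\eta^2$. Let $e=v\sum_i\delta_i\varphi_i\in\mathcal E$, where each $\varphi_i$ is continuous, takes values in $[0,1]$, equals 1 at $\zeta_i$, and is supported in $B(\zeta_i,\eta\sqrt{\delta_i})$. Then, for $M\ge M_0$,*
$$\operatorname{Reg}^{\rm ex}_M(e)\ge c\sum_i\delta_i^{1+d/2}.$$

*Proof.* Use the tasks of Section IV-E. Let the quadratic coefficients of $a'$ be zero, and let the coefficient of $x_t$ be $-\epsilon^tv$ for a small fixed $\epsilon$. The costate recursion then gives $\lambda_t\cdot v\le-c<0$ for $1\le t\le T$ and all plans. This remains true on a neighborhood of $a'$, to which we restrict the integral in (12). Until the last step, constants do not depend on $\eta$.

Put $\Sigma=\sum_t|e(\hat z_t)|$. Treating the errors as additive disturbances gives
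$$\hat J_0-J=\sum_t\lambda_{t+1}\cdot e(\hat z_t)+O(\Sigma^2).$$
For small $\eta$, it follows that $-C\Sigma\le\hat J_0-J\le-c_3\Sigma$ for some $c_3>0$.

Choose $c_1\in(0,\rho_0]$ with $c_1^2\le c_3/2$, and put $\rho_i=c_1\sqrt{\delta_i}$. Suppose $(x_0,\mathbf u^\star)\in\mathcal Q$ and $z_{T-1}(\mathbf u^\star)\in B(\zeta_i,c_0\rho_i/2)$. Then some plan in $B(\mathbf u^\star,\rho_i)$ has $\Sigma\ge\delta_i$. If the hypothesis of (∗) holds, take a plan with $\hat z_{T-1}=\zeta_i$. If it fails, some plan has $\Sigma\ge c\rho_i$, which is at least $\delta_i$ for small $\eta$.

By (11), that plan has $\hat J_0\le J(\mathbf u^\star)-c_3\delta_i/2$. Every minimizer $\hat{\mathbf u}$ of $\hat J_0$ therefore has $\Sigma\ge c\delta_i$. Let $j$ index the tallest spike that its predicted trajectory meets, say at time $t$. Then $\delta_j\ge c\delta_i$. The predicted and true trajectories of $\hat{\mathbf u}$ differ by at most $C\delta_j\le C\eta\sqrt{\delta_j}$. So either $|\hat{\mathbf u}-\mathbf u^\star|>\eta\sqrt{\delta_i}$, or $z_t(\mathbf u^\star)\in B(\zeta_j,C\eta\sqrt{\delta_j})$.

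The balls $B(\zeta_i,c_0\rho_i/2)$ are disjoint. With $z_t=z_t(\mathbf u^\star)$, we have shown that
$$\sum_i\delta_i\mathbf 1\{z_{T-1}\in B(\zeta_i,c_0\rho_i/2)\}\le\frac{|\hat{\mathbf u}-\mathbf u^\star|^2}{\eta^2}+C\sum_{t,j}\delta_j\mathbf 1\{z_t\in B(\zeta_j,C\eta\sqrt{\delta_j})\}.$$
Integrate over $\mathcal Q$ using (10). The left side gives at least $c\sum_i\delta_i^{1+d/2}$, and the last term gives at most $C\eta^d\sum_i\delta_i^{1+d/2}$. Fix $\eta$ small enough to absorb the last term, and apply (12). ∎

Now let $e\in\mathcal C$ be nonzero. Apply Vitali's lemma to the balls $B(z,\sqrt{|e(z)|})$ with $e(z)\ne0$. This gives disjoint balls $B_i=B(\zeta_i,\sqrt{\delta_i})$ with $\delta_i=|e(\zeta_i)|$. If $m(z)>0$ with maximizer $z'$, then $z\in B(z',\sqrt{|e(z')|})$ and $m(z)\le|e(z')|$. Hence
$$m\le4\sup_i\delta_i\mathbf 1_{5B_i},\qquad \mathcal M(e)\le C\sum_i\delta_i^{1+d/2}. \tag{16}$$

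The sum is finite because the balls are disjoint and lie in a bounded set. Keep finitely many indices that carry half of it. At each corresponding $\zeta_i$, place a spike of height $\eta^2\delta_i$, narrow enough to lie below $|e|$ and to satisfy Lemma 4. The resulting error belongs to $\mathcal C$ and has $\operatorname{Reg}^{\rm ex}_M\ge c\mathcal M(e)$. ∎

## Appendix D: Proof of Theorem 3

Let $\|e\|_{C^\nu}\le1$ and $\int|e|\le\epsilon$. Taylor's formula and the equivalence of norms on polynomials give, for $0<a\le1$,
$$a^j\|D^je(z)\|\le C\Big(a^{-d}\int_{B(z,a)}|e|+a^\nu\Big). \tag{17}$$
We use this with $j=0$, and with $j=2$ when $\nu\ge2$.

*Case $\nu\ge2$.* Taking $a=\epsilon^{1/(\nu+d)}$ in (17) gives $|e|+\|D^2e\|\le Ca^{\nu-2}$. Integration by parts then yields
$$\int\big(|e|^2+\|De\|^2\big)\le C\int|e|\big(|e|+\|D^2e\|\big)\le C\epsilon a^{\nu-2}=C\epsilon^{\gamma(\nu)} .$$
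One smooth bump of width $a$ and height $ca^\nu$ is feasible and attains this order. Theorem 1(c) gives both bounds.

*Case $\nu<2$.* Use the balls in (16). Taking $a=c\delta_i^{1/\nu}\le\sqrt{\delta_i}$ in (17) gives $\int_{B_i}|e|\ge c\delta_i^{1+d/\nu}$. The balls are disjoint, so $\sum_i\delta_i^{1+d/\nu}\le C\epsilon$. Since $1/\gamma=1+d/\nu-d/2>1$,
$$\operatorname{vol}\{m>t\}\le C\sum_{\delta_i>t/4}\delta_i^{d/2}\le C\epsilon\,t^{-1/\gamma}.$$
This volume is also at most $\operatorname{vol}\Omega^+$. Integrating the smaller of the two bounds over $t$ gives $\mathcal M(e)\le C\epsilon^\gamma$, and hence the upper bound.

For the lower bound, take smooth bumps of width $a$ and height $\delta=ca^\nu$, centered on a lattice of spacing $3\sqrt\delta$ inside $\Omega$. Since $\nu<2$, we have $a\le\eta\sqrt\delta$ for small $a$. The number of bumps has order $\delta^{-d/2}$, so Lemma 4 gives regret at least $c\delta$. The error has $C^\nu$ norm at most one and $\int|e|\asymp a^{\nu/\gamma}$. Choose $a$ so that this integral is at most $\epsilon$ and of order $\epsilon$. Then $\delta\asymp\epsilon^\gamma$. ∎

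## Appendix E: Proof of Theorem 4

We use the contact argument behind the Alexandrov–Bakelman–Pucci estimate [26]. On $\{e\ne0\}$, the function $g=|e|$ is $C^2$, and $D^2g\succeq-\|D^2e\|I$ because the norm is convex.

If $m(z)>0$, a maximizer $z'$ satisfies
$$g(z')\ge m(z),\qquad z=\Theta(z'):=z'-\tfrac12\nabla g(z'),\qquad D^2g(z')\preceq2I .$$
At such a point, $0\preceq D\Theta\preceq(1+\frac12\|D^2e\|)I$. Apply the area formula [28] to $\Theta$ on the set $\{g>0,\ D^2g\preceq2I\}$. This gives
$$\mathcal M(e)\le\int|e|\,\big(1+\tfrac12\|D^2e\|\big)^d\,dz .$$
Since $D^2f$ is bounded on $\Omega$, the right side is at most $(C/\mu)\,\mathbb E\,\ell(\phi)$. Theorem 1(a) and $\mathcal K\le3\mathcal M$ complete the proof. ∎
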